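# Algorithms for Networks of Variational Inequalities and an Exact Spectral Criterion for Symmetric Coupling in $L^p$, $p\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of variational inequalities on sunny nonexpansive retracts, with inverse-strongly accretive operators, in which the unknowns are coupled along a strongly connected weighted graph. The usual separate bounds on the step sizes are replaced by positive semidefiniteness of one scalar quadratic form. For symmetric weights, in closed subspaces of $L^p$ or of the Schatten class $\mathcal S^p$, $2\le p<\infty$, this condition gives solutions on bounded sets, and an implicit and an explicit algorithm converge strongly whenever a solution exists. The condition is exact in $L^p[0,1]$: when it fails, there are sets on which no deterministic method using operator values converges, even weakly, to a solution of every solvable instance. For nonsymmetric weights and $p>2$, the condition is insufficient, but it suffices with a margin of a factor two. In general 2-uniformly smooth spaces it suffices when at most one pair of unknowns has a negative coefficient. This last case includes the cyclic system of Zhu, Chang and Liu.

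## 1. Introduction

In what follows, $E$ is a smooth real Banach space with normalized duality mapping $j$, and $C_1,\dots,C_N$ are nonempty closed convex subsets of $E$. Given mappings $A_{ik}:C_k\to E$ and numbers $w_{ik},\lambda_{ik}\ge0$, we seek $(x_1^*,\dots,x_N^*)\in C_1\times\dots\times C_N$ with

$$\Big\langle \sum_{k=1}^N\big[\lambda_{ik}A_{ik}x_k^*+w_{ik}(x_i^*-x_k^*)\big],\,j(x-x_i^*)\Big\rangle\ge0,\qquad \forall x\in C_i,\quad i=1,\dots,N.\tag{1.1}$$

We take $w_{ii}=0$ and assume that the directed graph $\{(i,k):w_{ik}>0\}$ is strongly connected. After multiplying the inequalities by the entries of a stationary distribution, we may and do assume that

$$w_i:=\sum_k w_{ik}=\sum_k w_{ki},\qquad i=1,\dots,N.\tag{1.2}$$

The weights are called *symmetric* if $w_{ik}=w_{ki}$. No symmetry is ever required of $\lambda_{ik}$ or $A_{ik}$.

Two special cases have been studied extensively.

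(I) For $N=1$, problem (1.1) is the variational inequality of Aoyama, Iiduka and Takahashi [1].

(II) If all the sets equal $C$ and the only links are $i\to i+1$ modulo $N$, we obtain

$$\langle\lambda_iA_ix_{i+1}^*+x_i^*-x_{i+1}^*,\,j(x-x_i^*)\rangle\ge0,\qquad\forall x\in C,\quad i=1,\dots,N.\tag{1.3}$$

For $N=2$, this system was treated by Verma [2] and by Ceng, Wang and Yao [3] in Hilbert spaces, and by Yao et al. [4] in Banach spaces. Zhu, Chang and Liu [5, Theorems 3.3 and 3.5] gave strongly convergent implicit and explicit algorithms for every $N$. They assume that $E$ is uniformly convex and 2-uniformly smooth with constant $K$, that $A_i$ is $\gamma_i$-inverse-strongly accretive, and that $\lambda_i<\gamma_i/K^2$.

Related work dispenses with weak continuity of $j$ [6] or allows $q$-uniformly smooth spaces [7]. The usual approach makes every $I-\lambda_iA_i$ nonexpansive. In Hilbert spaces, the composition rule of Bartz, Dao and Phan [8, Theorem 2.7] permits one expansive factor in a chain.

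Our aim is to determine how far the links of a network can compensate for one another, when any number of them violate the classical bound. For $\gamma_{ik}$-inverse-strongly accretive $A_{ik}$, put

$$\mathcal E_\theta(u)=\sum_{i,k}\Big(\theta w_{ik}-\frac{K^2\lambda_{ik}}{\gamma_{ik}}\Big)(u_i-u_k)^2,\qquad u\in\mathbb R^N,\tag{1.4}$$

and $\sigma_{ik}=w_{ik}-K^2\lambda_{ik}/\gamma_{ik}$. Suppose that the $C_i$ are sunny nonexpansive retracts of $E$. We prove existence on bounded sets, and strong convergence whenever a solution exists, under any one of the following hypotheses.

- **(H1)** $E$ is a closed subspace of $L^p(\mu)$ or $\mathcal S^p$, $2\le p<\infty$, $K^2=(p-1)/2$, the weights are symmetric, and $\mathcal E_1\ge0$.
- **(H2)** $E$ and $K$ are as in (H1), and $\mathcal E_{1/2}\ge0$.
- **(H3)** $E$ is a Hilbert space, $K^2=1/2$, and $\mathcal E_1\ge0$.
- **(H4)** $E$ is 2-uniformly smooth with constant $K$, $\mathcal E_1\ge0$, and $\sigma_{ik}+\sigma_{ki}<0$ for at most one pair $i<k$.

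The setting of [5] falls under (H4). The principal case is (H1), which also covers the Sobolev spaces $W^{m,p}$. For example, let $\lambda_{ik}/\gamma_{ik}=b$ for all $i\ne k$. Then the condition in (H1) says that $(p-1)Nb/2$ is at most the spectral gap of the graph Laplacian, although every nonadjacent pair has a negative coefficient.

Theorem 3.7 shows that $\mathcal E_1\ge0$ is necessary in $L^p[0,1]$, $p\ge2$, whatever deterministic method is used. It also shows that for $1<p<2$ and $N\ge2$, no positive step sizes make the conclusions of [5] valid in $L^p[0,1]$. Example 3.9 shows that symmetry cannot be removed from (H1) when $p>2$. We do not determine the exact threshold for general nonsymmetric weights with $p>2$, or for general networks in other Banach spaces.

The main tool is the two-sided estimate of Lemma 2.7. Its upper half rests on the Stroock–Varopoulos inequality [9]. Transferring spectral inequalities through the Mazur map is an idea of Matoušek [10], and estimates for noncommutative Mazur maps are due to Ricard [11]. Here the two halves must match with no loss in the constant. The algorithms combine the schemes of [4, 5] with Korpelevich's extragradient step [12], repeated as in Nemirovski [13]. Once accretivity has been established, the convergence proofs follow the viscosity method of Xu [14].

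## 2. Preliminaries

We say that $E$ is *2-uniformly smooth with constant $K$* if

$$\|x+y\|^2\le\|x\|^2+2\langle y,jx\rangle+2K^2\|y\|^2,\qquad x,y\in E.\tag{2.1}$$

For $p\ge2$, the spaces $L^p(\mu)$ and $\mathcal S^p$ satisfy (2.1) with $2K^2=p-1$ [15]. We regard $\mathcal S^p$ as a real space, with pairing $\operatorname{Re}\operatorname{tr}(xy^*)$.

A mapping $A$ is *accretive* if $\langle Ax-Ay,j(x-y)\rangle\ge0$ on its domain. For $\eta,\gamma>0$, it is *$\eta$-strongly accretive* if this pairing is at least $\eta\|x-y\|^2$, and *$\gamma$-inverse-strongly accretive* if it is at least $\gamma\|Ax-Ay\|^2$. In the last case $A$ is $1/\gamma$-Lipschitz. A retraction $\Pi$ is *sunny* if $\Pi(\Pi x+t(x-\Pi x))=\Pi x$ for $t\ge0$. We write $F(T)$ for the fixed point set of $T$.

We first list the published results that will be used.

**Lemma 2.1** (see [16]). *In a smooth space $E$, a mapping $\Pi:E\to C$ is a sunny nonexpansive retraction onto $C$ if and only if $\langle x-\Pi x,j(z-\Pi x)\rangle\le0$ for all $x\in E$ and $z\in C$. In that case*
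$$\|\Pi x-\Pi y\|^2\le\langle x-y,j(\Pi x-\Pi y)\rangle .$$

**Lemma 2.2** (see [16–18]). *Let $E$ be uniformly smooth.*

(a) *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point.*

(b) *Let $T:E\to E$ be nonexpansive with $F(T)\neq\emptyset$. For $z\in E$, the solutions of $z_t=tz+(1-t)Tz_t$ converge in norm, as $t\to0^+$, to $Pz$, where $P$ is a sunny nonexpansive retraction onto $F(T)$.*

**Lemma 2.3** (see [19]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nc_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.*

**Lemma 2.4** (see [20]). *Let $T$ be a nonexpansive self-mapping of a convex set of diameter at most $\Delta$ in a normed space. If $y_{l+1}=(1-\theta_l)y_l+\theta_lTy_l$ with $\theta_l\in[0,1]$, then*
$$\|y_n-Ty_n\|\le\Delta\Big(\pi\sum_{l<n}\theta_l(1-\theta_l)\Big)^{-1/2}.$$

**Lemma 2.5** (see [21, 22]). (a) *Every nonempty closed convex subset of a normed plane is a nonexpansive retract of that plane.*

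(b) *Every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping without fixed points.*

Put
$$D(y,x)=\tfrac12\|y\|^2-\langle y,jx\rangle+\tfrac12\|x\|^2.$$
Then $D(y,x)\ge\frac12(\|x\|-\|y\|)^2$ and $D(x,y)+D(y,x)=\langle x-y,jx-jy\rangle$. The next lemma is the standard dual form of (2.1).

**Lemma 2.6.** *Under (2.1), $D(y,x)\ge\|jx-jy\|^2/(4K^2)$. In particular, $j$ is Lipschitz.*

*Proof.* For every $h\in E$,
$$0\le D(y+h,x)\le D(y,x)+\langle h,jy-jx\rangle+K^2\|h\|^2.$$
Take the infimum over $h$. Adding the resulting inequalities for $(x,y)$ and $(y,x)$ gives $\|jx-jy\|\le2K^2\|x-y\|$. □

In $L^p$ and $\mathcal S^p$, a Hilbertian distance fits between the two sides of the symmetrized inequality.

**Lemma 2.7.** *Let $E$ be a closed subspace of $L^p(\mu)$ or $\mathcal S^p$, $2\le p<\infty$. There is a mapping $\Phi$ from $E$ into a real Hilbert space such that, for all $x,y\in E$,*

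$$\frac{\|jx-jy\|^2}{p-1}\le\|\Phi x-\Phi y\|^2\le\min\{D(x,y)+D(y,x),\ 4D(y,x)\}.\tag{2.2}$$

*Proof.* Passing to a subspace preserves $D$ and does not increase $\|jx-jy\|$. So we may take $E$ to be the whole space.

Let $q=p/(p-1)$ and $c=2/\sqrt{pq}\le1$. Write $t^{\langle a\rangle}=|t|^a\operatorname{sgn}t$. For an operator with polar decomposition $x=U|x|$, write $x^{\langle a\rangle}=U|x|^a$. Then $jx=\|x\|^{2-p}x^{\langle p-1\rangle}$. On simple functions, respectively on operators of finite rank, define
$$\Phi x=c\,\|x\|^{1-p/2}x^{\langle p/2\rangle},\qquad \Phi0=0,$$
with values in $L^2(\mu)$, respectively $\mathcal S^2$. Once (2.2) holds on this dense subspace, its upper bound lets us extend $\Phi$ by continuity, and (2.2) persists.

It is enough to treat Hermitian matrices. Indeed, two simple functions, constant on common atoms of masses $m_l$, are represented by $x\mapsto\operatorname{diag}(m_l^{1/p}x_l)$. Two operators of finite rank are represented by
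$$x\mapsto2^{-1/p}\begin{pmatrix}0&x\\x^*&0\end{pmatrix}.$$
Both representations preserve every quantity in (2.2).

Let $x=r\xi$ and $y=s\zeta$, where $r,s\ge0$ and $\|\xi\|_p=\|\zeta\|_p=1$. Put $u=\xi^{\langle p/2\rangle}$ and $v=\zeta^{\langle p/2\rangle}$. Then

$$\begin{aligned}\|\Phi x-\Phi y\|^2&=c^2\big[(r-s)^2+rs\|u-v\|_2^2\big],\\ D(y,x)&=\tfrac12(r-s)^2+rs\,(1-\langle\zeta,j\xi\rangle).\end{aligned}\tag{2.3}$$

(I) *The upper bounds.* For real $\alpha,\beta$, put
$$\varphi(\beta,\alpha)=\frac{|\beta|^p}{p}+\frac{|\alpha|^p}{q}-\beta\alpha^{\langle p-1\rangle},\qquad \Delta=\beta^{\langle p/2\rangle}-\alpha^{\langle p/2\rangle}.$$
By the Cauchy–Schwarz inequality,
$$\varphi(\alpha,\beta)+\varphi(\beta,\alpha)=(p-1)(\beta-\alpha)\int_\alpha^\beta|t|^{p-2}dt\ge c^2\Delta^2.$$

We also have $\varphi(\beta,\alpha)\ge\Delta^2/(pq)=c^2\Delta^2/4$. If $\alpha\beta\le0$, this follows by dropping the last term of $\varphi$ and applying Cauchy–Schwarz, since $p+q=pq$. Otherwise we may assume $\alpha,\beta>0$, and the weighted arithmetic–geometric mean inequality gives
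$$\varphi(\beta,\alpha)-\frac{\Delta^2}p=\Big(1-\frac2p\Big)\alpha^p+\frac2p(\alpha\beta)^{p/2}-\beta\alpha^{p-1}\ge0.$$

Take spectral decompositions $\xi=\sum\alpha_lP_l$ and $\zeta=\sum\beta_mQ_m$. The numbers $\operatorname{tr}(P_lQ_m)$ are nonnegative. With these weights, the sum of $\varphi(\beta_m,\alpha_l)$ is $1-\langle\zeta,j\xi\rangle$, and the sum of the corresponding $\Delta^2$ is $\|u-v\|_2^2$. Both upper bounds now follow from (2.3).

(II) *An estimate for powers.* Let $a=2/q\in[1,2)$. We claim that Hermitian matrices with $\|U\|_2,\|V\|_2\le R$ satisfy

$$\|U^{\langle a\rangle}-V^{\langle a\rangle}\|_q\le aR^{a-1}\|U-V\|_2.\tag{2.4}$$

By continuity we may assume that $U$ is invertible. Write now $U=\sum\alpha_lP_l$ and $V=\sum\beta_mQ_m$. The operator $\Theta Z=(|U|Z+Z|V|)/2$ is positive definite on the Hilbert–Schmidt space of complex matrices. The nonzero products $P_lQ_m$ are mutually orthogonal eigenvectors of $\Theta$, with eigenvalues $(|\alpha_l|+|\beta_m|)/2$.

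Concavity of $t^{a-1}$ gives
$$|\alpha^{\langle a\rangle}-\beta^{\langle a\rangle}|=a|\alpha-\beta|\int_0^1|(1-t)\alpha+t\beta|^{a-1}dt\le a|\alpha-\beta|\Big(\frac{|\alpha|+|\beta|}2\Big)^{a-1}.$$
Since $U-V=\sum(\alpha_l-\beta_m)P_lQ_m$, and likewise for the powers, we obtain
$$U^{\langle a\rangle}-V^{\langle a\rangle}=\Theta^{a-1}Z\quad\text{with}\quad\|Z\|_2\le a\|U-V\|_2.$$

For real $t$, the operator $\Theta^{it}$ is unitary. Hence $\|\Theta^{it}Z\|_2=\|Z\|_2$ and, by Hölder's inequality, $\|\Theta^{1+it}Z\|_1\le R\|Z\|_2$. The isometric complex interpolation identity $[\mathcal S^2,\mathcal S^1]_{a-1}=\mathcal S^q$ (see [23]) gives $\|\Theta^{a-1}Z\|_q\le R^{a-1}\|Z\|_2$. This proves (2.4).

(III) *The lower bound.* On Hermitian matrices, put $\Psi Z=(\|Z\|_2^{1/a-1}Z)^{\langle a\rangle}$ and $\Psi0=0$. At $Z\ne0$, the inner mapping has a value of norm $\|Z\|_2^{1/a}$ and a derivative of norm at most $\|Z\|_2^{1/a-1}$. By (2.4), the pointwise Lipschitz constant of $\Psi:\mathcal S^2\to\mathcal S^q$ at $Z$ is at most $a$. This also holds at $0$, because $\|\Psi Z\|_q=\|Z\|_2$.

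Thus $\Psi$ is $a$-Lipschitz. Since $jx=\Psi(ru)$, $jy=\Psi(sv)$ and $a^2=(p-1)c^2$, we conclude that
$$\|jx-jy\|^2\le a^2\|ru-sv\|_2^2=(p-1)\|\Phi x-\Phi y\|^2.\qquad\square$$

Call the data of (1.1) *admissible* if each $C_i$ is the range of a sunny nonexpansive retraction $\Pi_i$ on $E$, and each $A_{ik}$ is $\gamma_{ik}$-inverse-strongly accretive.

Give $\mathbf E=E^N$ the norm $(\sum\|x_i\|^2)^{1/2}$. Its duality mapping acts coordinatewise, and it inherits (2.1). By Lemma 2.1, $\Pi=(\Pi_1,\dots,\Pi_N)$ is a sunny nonexpansive retraction onto $\mathbf C=\prod C_i$. Define the Lipschitz mapping $M:\mathbf C\to\mathbf E$ by
$$(Mx)_i=\sum_k\big[\lambda_{ik}A_{ik}x_k+w_{ik}(x_i-x_k)\big].$$
For every $\tau>0$, the solution set $\Omega$ of (1.1) equals $F(\Pi(I-\tau M))$.

**Lemma 2.8.** *If the data are admissible and one of (H1)–(H4) holds, then $M$ is accretive.*

*Proof.* Let $d=x-y$ and $a_{ik}=A_{ik}x_k-A_{ik}y_k$. We have
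$$\langle a_{ik},jd_i\rangle\ge\gamma_{ik}\|a_{ik}\|^2-\|a_{ik}\|\,\|jd_i-jd_k\|\ge-\frac{\|jd_i-jd_k\|^2}{4\gamma_{ik}}$$
and
$$\langle d_i-d_k,jd_i\rangle=D(d_k,d_i)+\tfrac12\|d_i\|^2-\tfrac12\|d_k\|^2.$$
By (1.2), the last two terms cancel when summed with weights $w_{ik}$. Therefore

$$\langle Mx-My,jd\rangle\ge\sum_{i,k}\Big[w_{ik}D(d_k,d_i)-\frac{\lambda_{ik}}{4\gamma_{ik}}\|jd_i-jd_k\|^2\Big].\tag{2.5}$$

Under (H1), symmetry allows us to replace $D(d_k,d_i)$ by $\frac12(D(d_k,d_i)+D(d_i,d_k))$. By Lemma 2.7, the right side of (2.5) is then at least
$$\frac12\sum_{i,k}\Big(\theta w_{ik}-\frac{K^2\lambda_{ik}}{\gamma_{ik}}\Big)\|\Phi d_i-\Phi d_k\|^2$$
with $\theta=1$. Under (H2), the other upper bound in (2.2) gives the same expression with $\theta=1/2$. Under (H3), we obtain it with $\theta=1$ and $\Phi=I$. In an orthonormal basis, the expression is half a sum of values of $\mathcal E_\theta$, so it is nonnegative.

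Under (H4), Lemma 2.6 bounds the right side of (2.5) below by
$$\frac1{4K^2}\sum_{i<k}(\sigma_{ik}+\sigma_{ki})\|jd_i-jd_k\|^2.$$
If no coefficient is negative, we are done. Otherwise, choose a unit vector $z\in E$ norming $jd_i-jd_k$ for the exceptional pair, and put $u_l=\langle z,jd_l\rangle$. The sum is then at least $\mathcal E_1(u)\ge0$. □

Fix $\tau>0$ with $\tau\operatorname{Lip}(M)\le1/2$. Such a $\tau$ can be computed from $w_{ik},\lambda_{ik},\gamma_{ik}$ alone. For $x\in\mathbf E$, let $Tx$ be the fixed point of the contraction $y\mapsto\Pi(x-\tau My)$ on $\mathbf C$.

Let $G:\mathbf C\to\mathbf E$ be $\kappa$-Lipschitz and $\eta$-strongly accretive. Put $\nu=\eta/2$ and $t_0=\min\{1,1/\eta,\eta/(2K^2\kappa^2)\}$. By (2.1),

$$\operatorname{Lip}(I-tG)\le1-\nu t,\qquad0<t\le t_0.\tag{2.6}$$

**Lemma 2.9.** *Under the hypotheses of Lemma 2.8, $T$ is nonexpansive and $F(T)=\Omega$. If $\Omega\ne\emptyset$, there is exactly one $\tilde x\in\Omega$ such that*

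$$\langle G\tilde x,j(y-\tilde x)\rangle\ge0,\qquad\forall y\in\Omega.\tag{2.7}$$

*Moreover, $\limsup_n\langle G\tilde x,j(\tilde x-x_n)\rangle\le0$ for every bounded sequence with $x_n-Tx_n\to0$.*

*Proof.* Lemmas 2.1 and 2.8 give
$$\|Tx-Ty\|^2\le\langle x-y-\tau(MTx-MTy),j(Tx-Ty)\rangle\le\|x-y\|\,\|Tx-Ty\|.$$
The equality $F(T)=\Omega$ follows from the definition of $T$.

Take $P$ from Lemma 2.2(b). The fixed point $\tilde x$ of the contraction $P(I-t_0G)$ on $\mathbf C$ satisfies (2.7), by Lemma 2.1. Adding the inequalities for two solutions and using strong accretivity proves uniqueness.

Put $z=\tilde x-t_0G\tilde x$. The curve $z_t$ of Lemma 2.2(b) tends to $\tilde x$, and $(I-T)z_t=\frac t{1-t}(z-z_t)$. Since $I-T$ is accretive, for each $t$ we have
$$\liminf_n\langle z-z_t,j(z_t-x_n)\rangle\ge0.$$
Now let $t\to0^+$, using the Lipschitz continuity of $j$. □

## 3. Main Results

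We present the two algorithms first, and then examine the necessity of the spectral condition. The notation $M,\tau,G,\nu,t_0$ is that of Section 2.

**Algorithm 3.1.** For $t\in(0,t_0]$, determine $x_t,y_t\in\mathbf C$ from

$$x_t=\Pi(I-tG)y_t,\qquad y_t=\Pi(x_t-\tau My_t).\tag{3.1}$$

**Remark 3.2.** These equations say that $x_t=\Pi(I-tG)Tx_t$. Under the hypotheses of Lemma 2.8 this mapping is a contraction, so $x_t$ exists and is unique.

**Theorem 3.3.** *Let the data of (1.1) be admissible, and assume one of (H1)–(H4).*

(a) *If the sets $C_i$ are bounded, then $\Omega\ne\emptyset$.*

(b) *If $\Omega\ne\emptyset$ and $G$ is Lipschitz and strongly accretive, then the net (3.1) converges in norm, as $t\to0^+$, to the unique solution $\tilde x$ of (2.7).*

*Proof.* For (a), apply Lemma 2.2(a) to $T$ on $\mathbf C$.

For (b), Lemma 2.1 and (2.6) give
$$\begin{aligned}\|x_t-\tilde x\|^2&\le\langle(I-tG)Tx_t-\tilde x,j(x_t-\tilde x)\rangle\\&\le(1-\nu t)\|x_t-\tilde x\|^2+t\langle G\tilde x,j(\tilde x-x_t)\rangle.\end{aligned}$$
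Hence

$$\nu\|x_t-\tilde x\|^2\le\langle G\tilde x,j(\tilde x-x_t)\rangle.\tag{3.2}$$

In particular, the net is bounded, and $\|x_t-Tx_t\|\le t\|GTx_t\|\to0$. Apply Lemma 2.9 to (3.2) along an arbitrary sequence $t_n\to0^+$. □

The explicit algorithm replaces $T$ by finitely many extragradient steps.

**Algorithm 3.4.** Choose $x_0\in\mathbf C$, numbers $\alpha_n\in(0,1]$ and $\beta_n\in[0,1]$, and integers $m_n\ge1$. Set

$$\begin{aligned}y_n^0&=x_n,\qquad y_n^{m+1}=\Pi(x_n-\tau My_n^m)\quad(0\le m<m_n),\\ x_{n+1}&=\beta_nx_n+(1-\beta_n)\Pi(I-\alpha_nG)y_n^{m_n}.\end{aligned}\tag{3.3}$$

**Theorem 3.5.** *Under the hypotheses of Theorem 3.3(b), suppose that*

1. $\alpha_n\to0$ *and* $\sum\alpha_n(1-\beta_n)=\infty$;
2. $\liminf\beta_n>0$;
3. $2^{-m_n}/\alpha_n\to0$.

*Then the sequence (3.3) converges in norm to the solution $\tilde x$ of (2.7).*

*Proof.* We may discard finitely many terms, so that $\alpha_n\le t_0$ and $\beta_n\ge\beta>0$. Put $\theta_n=1-\beta_n$ and $z_n=\Pi(I-\alpha_nG)Tx_n$. Then
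$$x_{n+1}=\beta_nx_n+\theta_n(z_n+r_n),\qquad\|r_n\|\le2^{-m_n}\|x_n-Tx_n\|\le2^{1-m_n}\|x_n-\tilde x\|.$$

(I) *Boundedness.* By (2.6), $\|z_n-\tilde x\|\le(1-\nu\alpha_n)\|x_n-\tilde x\|+\alpha_n\|G\tilde x\|$. For large $n$, condition 3 therefore gives
$$\|x_{n+1}-\tilde x\|\le\big(1-\tfrac\nu2\theta_n\alpha_n\big)\|x_n-\tilde x\|+\theta_n\alpha_n\|G\tilde x\|.$$
Thus $\|x_n-\tilde x\|\le R$ for some $R$. It follows that $\|r_n\|=o(\alpha_n)$ and that $e_n:=z_n+r_n-Tx_n\to0$.

(II) *Asymptotic regularity.* Fix $h>0$. Since $\sum\theta_n=\infty$, for large $n$ there is $k=k(n)<n$ with
$$h\le\sum_{l=k}^{n-1}\theta_l\le h+1,$$
and $k(n)\to\infty$. Define $x'_k=x_k$ and $x'_{l+1}=\beta_lx'_l+\theta_lTx'_l$. Nonexpansiveness gives
$$\|x_n-x_n'\|\le(h+1)\sup_{l\ge k}\|e_l\|\to0.$$
Applying Lemma 2.4 on the ball of radius $R$ about $\tilde x$, we obtain
$$\limsup_n\|x_n-Tx_n\|\le2R(\pi\beta h)^{-1/2}.$$
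As $h$ is arbitrary, $x_n-Tx_n\to0$. Hence also $z_n-Tz_n\to0$.

(III) *Convergence.* Put $\delta_n=\langle G\tilde x,j(\tilde x-z_n)\rangle$. By Lemma 2.9, $\limsup\delta_n\le0$. Lemma 2.1 gives
$$\|z_n-\tilde x\|^2\le(1-\nu\alpha_n)\|x_n-\tilde x\|\,\|z_n-\tilde x\|+\alpha_n\delta_n,$$
so $\|z_n-\tilde x\|^2\le(1-\nu\alpha_n)\|x_n-\tilde x\|^2+2\alpha_n\delta_n$. By convexity,
$$\|x_{n+1}-\tilde x\|^2\le(1-\nu\theta_n\alpha_n)\|x_n-\tilde x\|^2+\theta_n\alpha_n\big(2\delta_n+o(1)\big).$$
Lemma 2.3 finishes the proof. □

**Remark 3.6.** In [5], the limit is selected by $B-F$, where $B$ is strongly positive with coefficient $\alpha$. The proofs there use $\|F\|\le\rho<\alpha$, and we read the hypothesis in that way. The choice $\beta_n\equiv1$, formally allowed there, must also be excluded.

In that setting (H4) holds with every $\sigma_{i,i+1}>0$. If $d$ is the difference of two solutions, the left side of (2.5) is nonpositive. Lemma 2.6 and strict convexity then give $d_1=\dots=d_N$. Define
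$$(Gx)_i=x_i-x_{i+1}+\mathbf 1_{\{i=1\}}(B-F)x_1.$$
This mapping is strongly accretive, since for $d=x-y$,
$$\langle Gx-Gy,jd\rangle\ge\tfrac12\sum_i(\|d_i\|-\|d_{i+1}\|)^2+(\alpha-\rho)\|d_1\|^2.$$
For this $G$, inequality (2.7) becomes [5, (3.4)] for the first coordinate, so we recover the same limit.

Moreover, the convergence proofs above apply to any nonexpansive $T$ with values in the constraint set. Applied on $E$ with $G=B-F$ and $T=Q\Pi_C$, where $Q$ is the composition in [5, (2.18)], they also cover the original algorithms, without uniform convexity.

For the converse, a *method* is a deterministic rule that proceeds in rounds. In round $n$ it chooses a point of $\mathbf C$, receives the values of all the $A_{ik}$ at the corresponding coordinates, and announces a point $x_n\in\mathbf E$. The rule may depend in any way on the space, the sets, the coefficients and the values received so far. Algorithm 3.4 has this form if its output is repeated during the inner steps.

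**Theorem 3.7.** *Let $E=L^p[0,1]$, and fix $w_{ik},\lambda_{ik},\gamma_{ik}$. Assume one of the following:*

- *$2\le p<\infty$, and $\mathcal E_1$, with $K^2=(p-1)/2$, takes a negative value;*
- *$1<p<2$, and $\lambda_{ik}>0$ for some $i\ne k$.*

*Then there are bounded closed convex sunny nonexpansive retracts $C_1,\dots,C_N$ of $E$ with the following properties.*

(a) *For some admissible operators, $\Omega=\emptyset$.*

(b) *For some admissible operators, $\Omega$ has exactly two points, and (2.7) has no solution for a mapping of the form $Gx=x-z$.*

(c) *For every method there are admissible operators such that $\Omega\neq\emptyset$, but the announced sequence does not converge weakly to a point of $\Omega$.*

*If every row of $(\lambda_{ik})$ has a positive entry, as in (1.3), the sets can be taken equal.*

*Proof.* The construction has six steps. Let $\Gamma=\{(i,k):i\ne k,\ \lambda_{ik}>0\}$, which is nonempty.

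(I) *A normed plane.* Let $v$ be a function on a two-point probability space with $\mathbb Ev=0$ and $\|v\|_p=1$. Let $X$ be $\mathbb R^2$ with norm $\|(s,r)\|=\|s+rv\|_p$, and put $L=(p-1)\mathbb Ev^2$.

For $p\ge2$, take $v=\pm1$, so that $L=2K^2$. For $p<2$, the number $L$ tends to infinity as the mass of one point tends to zero. In both cases we can choose $v$ and pairwise distinct reals $u_i$ with

$$\sum_{i,k}\Big(w_{ik}-\frac{L\lambda_{ik}}{2\gamma_{ik}}\Big)(u_i-u_k)^2<0.\tag{3.4}$$

The gradient $J$ of $\|\cdot\|^p/p$ on $X$ is strictly monotone, and
$$J(1,r)=\big(1+O(r^2),\ Lr+O(r^2)\big).$$
We identify $E$ isometrically with $L^p([0,1];X)$. On unit vectors, its duality mapping is $J$ applied pointwise.

(II) *Linear operators.* Put $W(s,r)=(-Lr,s)$ and $V(s,r)=(0,r)$. For $\xi=(s,r)$ with $r\ne0$, we have $\langle V\xi,J\xi\rangle>0$, since the second component of $J(s,0)$ vanishes. At $\xi=(1,r)$ this pairing is $Lr^2+O(|r|^3)$, whereas $\langle W\xi,J\xi\rangle=O(r^2)$. Homogeneity and compactness therefore give constants $c_0$ and, for each $\zeta>0$, $c_\zeta$ such that

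$$|\langle W\xi,J\xi\rangle|\le c_0\langle V\xi,J\xi\rangle,\qquad|r|^p\le\zeta\|\xi\|^p+c_\zeta\langle V\xi,J\xi\rangle.\tag{3.5}$$

For $(i,k)\in\Gamma$, put $h_{ik}=L(u_k-u_i)/(2\gamma_{ik})$, and let $\Lambda=1+c_0\max|h_{ik}|$. Define
$$H_{ik}=\varepsilon(h_{ik}W+\Lambda V)+\varepsilon^2(\gamma_{ik}h_{ik}^2+\delta)I.$$
Set $H_{ik}=0$ outside $\Gamma$. These operators act pointwise on $E$. We claim that, for fixed $\delta>0$ and small $\varepsilon>0$,

$$\langle H_{ik}x,jx\rangle\ge\gamma_{ik}\|H_{ik}x\|^2+\tfrac12\delta\varepsilon^2\|x\|^2,\qquad x\in E,\quad(i,k)\in\Gamma.\tag{3.6}$$

Let $x=(s,r)$ be a unit vector, so that $\|s\|_p\le1$ and $\|r\|_p\le2$. Put $\omega=\int\langle Vx,Jx\rangle$. With $c_1$ independent of $x$ and $\varepsilon$,
$$\langle H_{ik}x,jx\rangle\ge\varepsilon\omega+\varepsilon^2(\gamma_{ik}h_{ik}^2+\delta),$$
$$\gamma_{ik}\|H_{ik}x\|^2\le\varepsilon^2(\gamma_{ik}h_{ik}^2+c_1\|r\|_p+c_1\varepsilon).$$
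If $c_1\|r\|_p\le\delta/4$, then (3.6) follows for small $\varepsilon$. Otherwise, (3.5) bounds $\omega$ below by a positive constant, and the term $\varepsilon\omega$ dominates. This proves the claim.

(III) *A stochastic matrix.* Let $e_i=(1,\varepsilon u_i)$ and $\ell_i=Je_i/\|e_i\|^p$. The expansion of $J$ gives
$$\ell_i(e_k)=1+\varepsilon^2Lu_i(u_k-u_i)+O(\varepsilon^3)$$
and, on $\Gamma$,
$$-\ell_i(H_{ik}e_k)=\varepsilon^2a_{ik}+O(\varepsilon^3),\qquad a_{ik}:=\frac{L^2(u_k-u_i)^2}{4\gamma_{ik}}-\delta.$$
For $\mu\in[0,1]$, put $g_{ik}(\mu)=w_{ik}\ell_i(e_k)-\mu\lambda_{ik}\ell_i(H_{ik}e_k)$. By (1.2),
$$\sum_{i,k}\big(g_{ik}(\mu)-w_{ik}\big)=\varepsilon^2\chi(\mu)+O(\varepsilon^3),$$
where
$$\chi(\mu)=-\frac L2\sum_{i,k}w_{ik}(u_i-u_k)^2+\mu\sum_\Gamma\lambda_{ik}a_{ik}.$$
By (3.4), we can fix $\delta>0$ so that all $a_{ik}>0$ and $\chi(0)<0<\chi(1)$.

For small $\varepsilon$, the matrix $(g_{ik}(\mu)/w_i)$ is nonnegative and irreducible. It is an $O(\varepsilon^2)$ perturbation of $(w_{ik}/w_i)$, whose simple eigenvalue $1$ has left eigenvector $(w_i)$ and right eigenvector $(1,\dots,1)$. Its Perron root is therefore
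$$1+\frac{\varepsilon^2\chi(\mu)}{\sum_iw_i}+O(\varepsilon^3).$$
Fix a small $\varepsilon$. By continuity, this root equals $1$ for some $\mu\in(0,1)$.

Multiply the $e_i$ by the entries of a positive Perron vector, and call the resulting vectors $d_i$. Rescale $\ell_i$ so that $\ell_i(d_i)=1$. Put
$$B_{ik}=\frac{w_{ik}I-\mu\lambda_{ik}H_{ik}}{w_i},\qquad\pi_{ik}=\ell_i(B_{ik}d_k).$$
Then $(\pi_{ik})$ is an irreducible stochastic matrix, positive on $\Gamma$.

(IV) *The sets.* Let $[t]$ denote the point of $[-1,1]$ nearest to $t$. We construct compact convex sets $P_i\subset X$ and points $b_i$ with the following property. For every $R_0>0$ there are $n_i\in X$ such that the sunny nonexpansive retraction onto $P_i$ satisfies

$$\Pi_{P_i}(b_i+n_i+y)=b_i+[\ell_i(y)]\,d_i,\qquad\|y\|\le R_0.\tag{3.7}$$

If the sets may differ, take $P_i=[-1,1]d_i$ and $b_i=n_i=0$, and use Lemma 2.1.

For equal sets, take $P_i=P=\sum_k[-1,1]d_k$. The retraction exists by Lemmas 2.5(a) and 2.2(b). Let $v_i$ span $\ker\ell_i$. The $d_k$ are pairwise nonparallel. Hence, in the basis $d_i,v_i$, the face of $P$ on which the second coordinate is largest has the form $b_i+[-1,1]d_i$.

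For $z_0$ in this face and $z\in P$, we can write $z-z_0=ad_i-bv_i$ with $b\ge0$. Since $\langle v_i,J(ad_i)\rangle=0$, strict monotonicity gives

$$\langle v_i,J(z-z_0)\rangle\le0,\quad\text{with strict inequality if }b>0.\tag{3.8}$$

Put $n_i=Rv_i$, $t=\ell_i(y)$ and $z_0=b_i+[t]d_i$. Then
$$b_i+n_i+y-z_0=(t-[t])d_i+R'v_i,$$
where $t$ and $R'-R$ are bounded in terms of $R_0$. If $|t|\le1$ and $R$ is large, (3.8) and Lemma 2.1 give (3.7).

If $t>1$, the cone generated by $P-z_0$ is closed and does not contain $d_i$. Its unit vectors $\xi$ with $\langle d_i,J\xi\rangle\ge0$ form a compact set containing no multiple of $d_i$. By (3.8), $\langle v_i,J\xi\rangle$ is bounded above by a negative constant on this set. On the remaining unit vectors of the cone, both pairings are nonpositive. So Lemma 2.1 again gives (3.7) for large $R$. The case $t<-1$ is symmetric.

Let $C_i$ consist of the functions in $E$ with values in $P_i$ almost everywhere. Integrating the inequality of Lemma 2.1, with $J$ in place of $j$, shows that $\Pi_{P_i}$, applied pointwise, is a sunny nonexpansive retraction onto $C_i$.

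(V) *Encoding a fixed point problem.* Let $\Sigma=\{s\in L^p[0,1]:|s|\le1\}$, and let $f:\Sigma\to\Sigma$ be Lipschitz. Fix $(i_0,k_0)\in\Gamma$. Define $\psi:C_{k_0}\to\Sigma$ pointwise by $\psi x=[\ell_{k_0}(x-b_{k_0})]$.

Put $A_{ik}x=\mu H_{ik}x+z_{ik}$, where the $z_{ik}\in X$ are constants, and add to $A_{i_0k_0}x$ the term
$$-\frac{\vartheta w_{i_0}}{\lambda_{i_0k_0}}\big(f(\psi x)-\psi x\big)d_{i_0}.$$
Inequality (3.6) holds for $\mu H_{ik}$, with the last term multiplied by $\mu$. This margin absorbs a perturbation with small Lipschitz constant. Hence the operators are admissible for a small $\vartheta\in(0,\pi_{i_0k_0}]$, which depends on $f$ only through a bound for $\operatorname{Lip}(f)$.

The $i$th inequality of (1.1) says that $x_i=\Pi_iy_i$, where $y_i=w_i^{-1}\sum_k(w_{ik}x_k-\lambda_{ik}A_{ik}x_k)$. Choose the constants $z_{ik}$ so that
$$y_i=b_i+n_i+\sum_kB_{ik}(x_k-b_k)+\mathbf 1_{\{i=i_0\}}\vartheta\big(f(\psi x_{k_0})-\psi x_{k_0}\big)d_{i_0}.$$
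For the segments, all the constants are zero. For equal sets, use a positive entry in each row of $(\lambda_{ik})$. The sum of the last two terms is pointwise bounded independently of $n_i$, $f$ and $\vartheta$, and we take this bound as $R_0$.

By (3.7), the solutions of (1.1) are exactly the tuples $x_i=b_i+s_id_i$ with $s_i\in\Sigma$ and
$$s_i=\sum_k\pi_{ik}s_k+\mathbf 1_{\{i=i_0\}}\vartheta\big(f(s_{k_0})-s_{k_0}\big).$$
No truncation occurs, because the right side is a convex combination of elements of $\Sigma$. Summing against the stationary distribution of $(\pi_{ik})$ gives $f(s_{k_0})=s_{k_0}$. Irreducibility then forces all the $s_i$ to coincide. Thus

$$\Omega=\{(b_i+sd_i)_{i=1}^N:s\in F(f)\}.\tag{3.9}$$

(VI) *The three conclusions.* By Lemma 2.5(b), there is a Lipschitz mapping $f_0:\Sigma\to\Sigma$ without fixed points. For an $8$-Lipschitz function $g:\Sigma\to[0,1]$, put
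$$f(s)=s+g(s)\big(f_0(s)-s\big).$$
These mappings have a common Lipschitz bound, so one value of $\vartheta$ serves for all of them. Also $F(f)=g^{-1}(0)$.

The choice $g=1$ proves (a). For (b), let $g$ be the distance to a two-point subset of $\Sigma$, truncated at $1$, and let $z$ be the midpoint of $\Omega$. Each point of $\Omega$ violates (2.7) when tested against the other.

For (c), observe that each round reveals at most one value of $g$. We build $g$ while the method runs. For $z\in\Sigma$ and $\rho>0$, put
$$g_{z,\rho}(s)=\rho+8\big(\|s-z\|_p-\rho\big)^+.$$
The *children* of $(z,\rho)$ are the pairs $(z',\rho/8)$ with $z'=z+\rho r_m/2$, where $r_1,r_2,\dots$ are the Rademacher functions. Their centres are at mutual distance at least $\rho\,2^{-1/p}>\rho/2$. Hence the closed balls $B(z',\rho/4)$ are disjoint. If $t=\|s-z'\|_p\ge\rho/4$, then

$$g_{z',\rho/8}(s)=8t-\tfrac78\rho\ge\max\{\rho,\ 8t-3\rho\}\ge g_{z,\rho}(s).\tag{3.10}$$

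Start two chains of pairs, a positive one at $(\frac12,\frac12)$ and a negative one at $(-\frac12,\frac12)$. The centres of all descendants lie in $\Sigma$ and have integral $\frac12$ or $-\frac12$, respectively. Answer each query using the minimum of $1$ and the functions $g_{z,\rho}$ chosen so far.

For $x\in\mathbf E$, let $\phi(x)$ be the integral of $\ell_1(x_1-b_1)$, where $x_1$ is the first coordinate of $x$. After each round, extend the negative chain if $\phi$ is nonnegative at the announced point. Otherwise extend the positive chain. In either case, use a child of the last pair whose ball $B(z',\rho/4)$ contains none of the finitely many points at which $g$ has been evaluated. By (3.10), all earlier answers remain valid.

Let $g$ be the infimum of $1$ and all the chosen functions. It is $8$-Lipschitz and agrees with every answer. The centres of an infinite chain converge to a point within $4\rho/7$ of each centre $z$ in that chain, so $g$ vanishes at this point. There are no other zeros, since small values of $g_{z,\rho}(s)$ force both $\rho$ and $\|s-z\|_p$ to be small.

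At least one chain is infinite, so $\Omega\ne\emptyset$. Suppose that the announced points converge weakly to a solution with $\phi=\frac12$. Then the positive chain is extended only finitely often, so no such solution exists. The case $\phi=-\frac12$ is symmetric. This proves (c). □

**Corollary 3.8.** *Let $E=L^p[0,1]$, $2\le p<\infty$, and $K^2=(p-1)/2$. Fix the coefficients, and suppose that the weights are symmetric or that $p=2$. The following are equivalent.*

1. *$\mathcal E_1\ge0$.*
2. *Every admissible system with bounded sets has a solution.*
3. *For every solvable admissible system and every Lipschitz strongly accretive $G$, problem (2.7) has a solution.*
4. *For every choice of admissible sets, some method converges in norm to a solution for all admissible operators with $\Omega\ne\emptyset$.*

*The same equivalence holds for the cyclic system (1.3), for every $2\le p<\infty$.*

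*Proof.* Combine Theorems 3.3, 3.5 and 3.7. On a cycle, the increments of $u$ are arbitrary numbers with sum zero. Hence $\mathcal E_1\ge0$ permits at most one negative coefficient, and (H4) applies. □

Finally, we show that this equivalence fails for general directed networks when $p>2$.

**Example 3.9.** *For every $p>2$ there is an admissible system of fourteen inequalities on segments in $\ell_4^p$ such that $\mathcal E_1\ge0$ and $\Omega\ne\emptyset$, but (2.7) has no solution for some $Gx=x-z$.*

*Proof.* (I) *The network.* Index the unknowns by fourteen points $z_i\in\mathbb R^3$: the six signed coordinate vectors $\pm\mathbf e_m$, and the eight cube vertices $\frac17(\pm1,\pm1,\pm1)$. Call a cube vertex even if the product of its coordinates is positive, and odd otherwise. The links are as follows.

- Each of $\pm\mathbf e_m$ is linked in both directions, with weight $1$, to the four cube vertices whose $m$th coordinate has the same sign.
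- Each even vertex has a link of weight $3$ to its antipode.
- Each odd vertex has links of weight $1$ to its three neighbours on the cube.

Then (1.2) holds. Let all $\gamma_{ik}=1$. Put $K^2\lambda_{ik}=24/7$ on the three ordered pairs $(\mathbf e_m,-\mathbf e_m)$, and $\lambda_{ik}=0$ elsewhere.

The form $\mathcal E_1$ is invariant under the three coordinate reflections, so it splits according to parity. Its $m$th negative term affects only functions that are odd in coordinate $m$ and even in the other two. Such a function takes the values $\pm s$ at $\pm\mathbf e_m$, the values $\pm t$ on the cube, and $0$ elsewhere. On this function,
$$\mathcal E_1=16(s-t)^2+96t^2-\tfrac{96}7s^2=\tfrac{16}7(s-7t)^2.$$
Thus $\mathcal E_1\ge0$, and $\mathcal E_1$ vanishes on the three coordinate functions.

(II) *The operators.* Realize $\ell_4^p$ on the probability space of two independent signs $\omega_1,\omega_2$, and put $\omega_3=\omega_1\omega_2$. Let
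$$u_i=\sum_mz_{im}\omega_m,\qquad\xi_i=\frac{1+\varepsilon u_i}{\|1+\varepsilon u_i\|_p}.$$
For $(z_i,z_k)=(\mathbf e_m,-\mathbf e_m)$, we have
$$R:=\langle\omega_m,j\xi_i\rangle=-\langle\omega_m,j\xi_k\rangle=(p-1)\varepsilon+O(|\varepsilon|^3).$$
Hence $A_{ik}(s\xi_k)=-sR\omega_m$ is $1$-inverse-strongly accretive on $\mathbb R\xi_k$. Take the other operators to be zero.

On segments $C_i=[-r_i,r_i]\xi_i$, which are sunny nonexpansive retracts, system (1.1) for $x_i=s_i\xi_i$ reads

$$\Big(w_is_i-\sum_kg_{ik}s_k\Big)(s-s_i)\ge0\quad\text{for all }|s|\le r_i,\tag{3.11}$$

where $g_{ik}=w_{ik}\langle\xi_k,j\xi_i\rangle+\lambda_{ik}R^2$.

(III) *The cubic term.* With $\varphi$ as in Lemma 2.7, we have $1-\langle\xi_k,j\xi_i\rangle=\mathbb E\varphi(\xi_k,\xi_i)$. Since $\mathbb Eu_i=0$, Taylor's formula shows that this equals
$$\frac{p-1}2\varepsilon^2|z_i-z_k|^2+\frac{(p-1)(p-2)}6\varepsilon^3\,\mathbb E\big[(u_k-u_i)^2(u_k+2u_i)\big]+O(\varepsilon^4).$$
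Put $\delta_i=\sum_k(g_{ik}-w_{ik})=O(\varepsilon^2)$. The quadratic terms in $\sum_i\delta_i$ cancel, because $\mathcal E_1$ vanishes on the coordinate functions.

The cubic terms of the two-way links cancel under $z\mapsto-z$. Those of the cube edges vanish, because $(u_k-u_i)^2$ is constant there. On each of the four antipodal links, the expectation is $4\mathbb Eu_i^3=24/343$. Therefore
$$\sum_i\delta_i=-\frac{48}{343}(p-1)(p-2)\varepsilon^3+O(\varepsilon^4).$$

Let $\bar\delta$ be the mean of the $\delta_i$. By (1.2) and strong connectivity, the equations $\sum_kw_{ik}(\rho_i-\rho_k)=\delta_i-\bar\delta$ have a solution $\rho=O(\varepsilon^2)$. Put $r_i=1+\rho_i$. For small $\varepsilon<0$ and every $i$,
$$\sum_kg_{ik}r_k-w_ir_i=\bar\delta+O(\varepsilon^4)>0.$$
So $s=r$ is an isolated solution of (3.11), while $s=0$ is another solution. Hence $\Omega$ is disconnected.

Suppose that (2.7) were solvable for every $Gx=x-z$. Adding the inequalities for two values of $z$ would show that $z\mapsto\tilde x$ is a nonexpansive retraction of $\mathbf E$ onto $\Omega$. This is impossible for a disconnected set. □
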